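# On-Device Algorithms for Noise-Tolerant Problems Reduce to Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the on-device public-private model of Epasto, Esfandiari and Mirrokni, a server that knows all public data sends a short message to each user. A device then solves a problem using only its own message and those of its private contacts. We show that, for problems on the set of visible items that tolerate a few spurious items, this model can do little more than sample.

Let the catalog have $N$ items and fix $\delta>0$. Suppose a problem can be solved with $s$-bit messages on networks of $N^{C(\delta)}$ users. Then, up to the addition of $K$ items to the input, it can be solved from a sample that is chosen in advance and contains each item with probability $O(sN^\delta/K)$. Conversely, any such sample yields an on-device algorithm.

We also simulate interactive protocols without a server, and randomized multi-pass algorithms for streams with repeated items, by adaptive queries. This simulation needs the same tolerance but has no $N^\delta$ loss. It turns such streaming algorithms into on-device algorithms for relabeling-invariant problems on graphs and relations that tolerate $\epsilon N$ extra tuples. Finally, recommending products in proportion to any fixed power of popularity greater than one requires messages of polynomial size. The simulations are information-theoretic and do not bound running time.

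## 1 INTRODUCTION

A person's contacts are a good source of recommendations, and they are also information that she may not want a service to have. Suppose a music service should suggest songs heard in her social circle without learning who is in that circle. Epasto, Esfandiari and Mirrokni [10] introduced the *on-device public-private model* for such tasks. The service sends each user a short digest of the public data. Her phone collects the digests of her contacts and computes the answer itself.

The difficulty is that the neighborhoods of her contacts overlap, and the service cannot know which ones will be combined. For uniform recommendations, linear recommendations and heavy hitters, [10] handles this by sampling with a shared hash function. Later work treats regression and low-rank approximation over overlapping neighborhoods by sampling too [11].

The model permits much more than sampling. The server sees all public data, so it can design the messages jointly, for instance as parts of a code. A device with many contacts also receives many bits. This raises the question of which problems the model can solve. The authors of [10] also ask for a closer connection between their model and streaming.

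We address both questions for problems in which it is acceptable to answer for the visible set plus a few extra items. Examples are heavy hitters and quantiles with additive error, approximate counting, and learning with a bounded loss. Our results are as follows.

- **Sampling is universal.** Take any on-device algorithm with $s$-bit messages that works for $N^{C(\delta)}$ users. It can be replaced by a composable sketch of $\tilde O(sN^\delta/\epsilon)$ sampled items, at the price of an $\epsilon$ fraction of spurious items (Theorems 1 and 2).
- **Interaction adds only adaptivity.** Suppose there is no server, but the device can exchange $s$ bits with each of $N^5$ contacts in $r$ rounds. With $K$ spurious items allowed, this can be simulated by $O(sN/K)$ expected membership queries in $r$ rounds. Multi-pass streaming with repeated items is a special case (Theorem 3).
- **Streaming transfers to devices.** For relabeling-invariant problems on relations of fixed arity, a streaming algorithm that handles repeats gives an on-device algorithm. The overhead is polynomial, and $\epsilon N$ spurious tuples are allowed (Theorem 10).
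- **Superlinear recommendation is hard.** The uniform and linear recommendation functions of [10] weight a product by its popularity to the power 0 or 1. Every fixed power above 1 needs polynomial-size messages, already with polynomially many users (Theorem 11).

Both simulations hide the true items behind a small pool of spurious items that many contacts share. A short message cannot tell which of a contact's items is the unusual one, so it says little about most items. Many small hints could still add up to something that no sample provides. We remove them by placing each informative contact among many uninformative ones. What remains is that each item is either revealed or has almost no effect, and a sample can reproduce this.

Section 2 defines the models. Section 3 states and proves the results. Section 4 discusses related work and the sources of our techniques, and Section 5 concludes.

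## 2 MODELS OF COMPUTATION

**Problems.** Let $U$ be a catalog of $N\ge2$ items. A *problem* assigns to each $S\subseteq U$ a set of acceptable answers. An algorithm has *error* $\gamma$ if, on every input, its answer is acceptable with probability at least $1-\gamma$. All parties share a random seed that is independent of the input. We do not charge for randomness or computation. Logarithms are in base 2.

In the *$K$-relaxation* of a problem, an answer is acceptable for $S$ if it was acceptable for some $S'\supseteq S$ with $|S'\setminus S|\le K$.

**On-device model [10].** There is a public graph on the users, and user $v$ has a public item set $S_v^P\subseteq U$. The server sees all of this and sends each user $v$ a message $\sigma_v\in\{0,1\}^s$, where $s\geq 1$.

A user $u$ has private items and a set $T$ of private contacts. Her *visible set* consists of her private items and the public items of all users within a fixed distance $d\ge1$, once her private edges are added to the graph. Her device must answer for the visible set. It knows the seed, her private data (including $T$), and the messages $\sigma_v$ for $v\in T\cup\{u\}$.

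**Composable sketches.** A sketch is *composable* if the sketches of $A$ and $B$ determine the sketch of $A\cup B$, even when the sets overlap. The general algorithm of [10, Section 3.3] turns such a sketch into an on-device algorithm for every $d$ and any number of users. Each message holds two sketches.

**Samplers and query algorithms.** A *sampler* uses its seed to choose $R\subseteq U$, and then answers from the seed and $S\cap R$. It has *rate* $\rho$ if $\Pr[b\in R]\le\rho$ for every item $b$. The choices for different items may be correlated. An *$r$-round query algorithm* asks questions "is $b\in S$?" in $r$ adaptive batches.

**Coordinator model.** Here there is no server. Each contact holds a subset of $U$, and the device must answer for the union. In each round the device sends requests to some contacts, and they reply. A reply depends on the seed and on that contact's identity, set and conversation so far. A protocol has *cost* $s$ if every conversation, counting both directions in a self-delimiting encoding, has at most $s$ bits.

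## 3 RESULTS FOR THE ON-DEVICE MODEL

### 3.1 Relationships between the models

Throughout, $K$ is an integer with $1\le K\le N$.

**Theorem 1.** *For every $\delta\in(0,1]$ there is a constant $C$ with the following property. Suppose a problem has an on-device algorithm with $s$-bit messages and error $\gamma$ on all inputs with at most $N^C$ users. Then its $K$-relaxation has a sampler with rate $33\,sN^\delta/K$ and error $\gamma+1/N$.*

The next theorem leads back from samplers to devices.

**Theorem 2.** *Assume the hypothesis of Theorem 1 with $\gamma<1$, and let $\epsilon\in(0,1]$. There is a composable sketch of $O(\epsilon^{-1}sN^\delta\log^2N)$ bits, consisting of sampled items and overflow flags, with the following guarantee. Except with probability $\gamma+1/N+0.01$, the sketch of $S$ yields an answer acceptable for some $S'\supseteq S$ with $|S'\setminus S|\le\epsilon|S|$.*

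So, up to this relaxation and this overhead, the general algorithm of [10] solves every problem on the visible set that any on-device algorithm solves.

**Theorem 3.** *Suppose a problem has an $r$-round coordinator protocol for $N^5$ contacts with cost $s$ and error $\gamma$. Then its $K$-relaxation has an $r$-round query algorithm with $O(sN/K)$ expected queries and error $\gamma+2^{-K/2}$. If $r=1$, it has a sampler with rate $O(s/K)$ and the same error.*

Conversely, $q$ queries in $r$ rounds give an $r$-round protocol of cost $O(q)$. The contacts report their membership bits, and the device returns the answers. Thus for $K=\Theta(N)$, Theorem 3 loses only a constant factor.

**Why the relaxation is needed.** One-bit messages decide whether $S$ is empty. A sampler that does so with error $1/3$ needs rate at least $1/3$.

**Why overlap is needed.** Let $S$ encode two sign vectors $f,g$, and consider their normalized correlation through the Hadamard transform. Adding $\epsilon N$ items changes it by $O(\sqrt\epsilon)$. If the contacts hold disjoint sets, random linear projections estimate it to constant accuracy with $O(\log N)$ bits per contact. Query algorithms need $\Omega(\sqrt N/\log N)$ queries [1].

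### 3.2 From on-device algorithms to samplers

We prove a stronger statement, in which the spurious items are random and the whole output distribution is preserved.

**Lemma 4.** *For every $\delta\in(0,1]$ there is a $C$ such that the following holds. Take an on-device algorithm with $s$-bit messages for up to $N^C$ users, and a distribution $\lambda$ on $U$ with all $\lambda_b\ge1/(2N)$. There is a sampler, and for each $S\subseteq U$ a random input $\mathcal I(S)$ independent of the algorithm's seed, such that:*

1. *the visible set of $\mathcal I(S)$ contains $S$ and is contained in $S\cup P$, where $P$ consists of $K$ independent draws from $\lambda$;*
2. *the sampler's output on $S$ is within total variation distance $1/N$ of the algorithm's output on $\mathcal I(S)$;*
3. $\sum_b\lambda_b\Pr[b\in R]\le16\,sN^\delta/K$.

We first describe the construction.

**Parameters.** Set
$$D=21N^4,\quad M=N(D+1),\quad J_0=9N^2M,\quad z=\lceil\log(NMJ_0)\rceil,\quad t=\lfloor K/N^\delta\rfloor+1 .$$
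Then $2^z\le N^{27}$ and $K/N^\delta<t\le N$.

Let $B=2^{\lceil81/\delta\rceil}$. Two random functions $[z]\to[B]$ agree in more than $\delta z/27$ places with probability at most $2^zB^{-\delta z/27}\le2^{-2z}$. Since $t\le2^z$, there are functions $f_1,\dots,f_t$ any two of which agree in at most $\delta z/27$ places.

For $v\in\{0,1\}^{[z]\times[B]}$, define its $j$th *address* as
$$v^{(j)}=(v_{i,f_j(i)})_{i\in[z]}\in\{0,1\}^z .$$

**Public data.** For each string $v$ there are two twin users, $(v,0)$ and $(v,1)$. Choose $\varphi:\{0,1\}^z\to U$ with independent values drawn from $\lambda$. Choose independent uniform bits $X_{v,j}$ for all $v$ and $j\in[t]$. Set
$$S^P_{(v,\beta)}=\{\varphi(v^{(j)}):j\in[t],\ X_{v,j}=\beta\}.$$
There are no public edges. One further user $u$ has no items. The number of users is at most $N^C$ for $C=27B+2$. Write $\omega$ for the seed and $\sigma$ for the list of all messages, which has at most $3\cdot2^{Bz}s$ bits.

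Call $\varphi$ *good* if $|\varphi^{-1}(b)|\ge\lambda_b2^{z-1}$ for all $b$. By a Chernoff bound, it is bad with probability at most $Ne^{-2^z/(16N)}\le1/(3N)$. In that case we let $\mathcal I(S)$ be any input with visible set $S$, and the sampler takes $R=\emptyset$ and answers arbitrarily. From now on, fix a good $\varphi$.

**Blocks.** A *block* $c$ consists of an index $j$ and a setting of all coordinates of $v$ other than those in $v^{(j)}$. It contains $2^z$ strings, which we identify with their addresses $a=v^{(j)}$. Within the block, write $X_a$ for $X_{v,j}$, and let $X_c=(X_a)_a$. The $t2^{Bz-z}$ vectors $X_c$ partition the bits of $X$. We choose one block $c$ uniformly, independently of $\varphi$, $X$ and $\omega$.

**Private contacts.** A random *holder* of $b$ is the user $(a,X_a)$, where $a$ is uniform in $\varphi^{-1}(b)$. A random *decoy* for $b$ is the user $(a,1-X_a)$, with $a$ chosen in the same way. A *probe* is a list of $M$ users: one holder and $D$ decoys for each item, all drawn independently given $c$ and $X_c$.

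To form $\mathcal I(S)$, draw a probe $W$. For each item $b$, take its list of $D$ decoys. If $b\in S$, overwrite a uniformly random position of this list with the holder of $b$. Let $T$ be the set of users in the resulting $N$ lists.

Through the block's index $j$, a holder contributes its item to the visible set and a decoy contributes nothing. For each $j'\ne j$, the address $v^{(j')}$ takes at most $2^{\delta z/27}\le N^\delta$ values on the block. So all other visible items are values of $\varphi$ on a set of at most $(t-1)N^\delta\le K$ addresses that depends only on $c$. Before conditioning on $\varphi$, these values are independent draws from $\lambda$. This proves property 1.

**Side information.** Draw further probes $W^1,\dots,W^{J_0}$, and draw $J$ uniformly from $\{0,\dots,J_0-1\}$. Put
$$\Omega_j=(\omega,c,\sigma,W^1,\dots,W^j),\qquad\Omega=(J,\Omega_J).$$
The distribution of $\Omega$ does not depend on $S$. Call an address $a$ *exposed* if $\Pr[X_a=\beta\mid\Omega]>0.9$ for some $\beta$.

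**Lemma 5.** *(i) The expected number of exposed addresses is at most $8\cdot2^zs/t$. (ii) The expected total variation distance between the law of $W$ given $\Omega$ and the product of its $M$ marginals is at most $1/(3N)$.*

*Proof.* (i) Given $\omega$, the vectors of the different blocks are independent. Their mutual informations with $\sigma$ therefore sum to at most $3\cdot2^{Bz}s$. For the random block,
$$I(X_c;\sigma\mid\omega,c)\le3\cdot2^zs/t .$$
Each probe entry consists of an independent address and one bit, so it lowers the conditional entropy of $X_c$ by at most 1. Since $MJ_0\le2^z/N\le2^zs/t$,
$$\sum_aH(X_a\mid\Omega)\ge H(X_c\mid\Omega)\ge2^z-4\cdot2^zs/t .$$
An exposed bit has entropy below $1/2$, and (i) follows.

(ii) Let $W_i$ be the $i$th entry of $W$. Given $(c,X_c)$, all entries of all probes are independent of one another and of $(\omega,\sigma)$. Replacing $W_{<i}$ by $W^{j+1}_{<i}$ thus preserves its joint law with $(W_i,\Omega_j)$. Hence
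$$I(W_i;W_{<i}\mid\Omega_j)=I(W_i;W^{j+1}_{<i}\mid\Omega_j)\le I(W_i;W^{j+1}\mid\Omega_j).$$
By the chain rule, the right side sums over $j<J_0$ to
$$I(W_i;W^1,\dots,W^{J_0}\mid\Omega_0)\le I(W_i;X_c\mid\Omega_0)\le1 .$$
So $\sum_iI(W_i;W_{<i}\mid\Omega)\le M/J_0=1/(9N^2)$. This sum is the expected Kullback–Leibler divergence between the two laws in (ii). Pinsker's and Jensen's inequalities finish the proof. □

*Proof of Lemma 4.* Given $\Omega$, a holder of $b$ and a decoy for $b$ have the laws
$$p_{b,1}(a,\beta)=\frac{\Pr[X_a=\beta\mid\Omega]}{|\varphi^{-1}(b)|},\qquad p_{b,0}(a,\beta)=\frac{\Pr[X_a\ne\beta\mid\Omega]}{|\varphi^{-1}(b)|}$$
on $\varphi^{-1}(b)\times\{0,1\}$. Let $e_b$ be the fraction of addresses in $\varphi^{-1}(b)$ that are exposed. The sampler is as follows.

> **Algorithm 1: Sampler for an on-device algorithm.**
> 1. Draw $\varphi$ and $\Omega$.
> 2. Put each item $b$ in $R$ independently with probability $e_b$, and read $S\cap R$.
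> 3. For each $b\in U$, draw a list of $D$ independent users from $p_{b,0}$.
> 4. For each $b\in S\cap R$, overwrite a random position of its list with a draw from $p_{b,1}$ conditioned on the address being exposed.
> 5. Let $T$ be the set of listed users. Run the device with seed $\omega$, contacts $T$ and the messages in $\sigma$.

Since $\varphi$ is good, Lemma 5(i) gives
$$\sum_b\lambda_b\,\mathbb E\,e_b\le2^{1-z}\cdot8\cdot2^zs/t\le16\,sN^\delta/K .$$
This is property 3.

For property 2, replace $W$ in the real experiment by independent entries with the same marginals given $\Omega$. By Lemma 5(ii), this costs at most $1/(3N)$ in total variation. Given $\Omega$, the $N$ lists are now independent, as they are in Algorithm 1, so we compare them one at a time.

If $b\notin S$, the two lists have the same law. If $b\in S$, they share a component of mass $e_b$, in which an exposed holder is inserted. We compare the remaining components through their densities with respect to $p_{b,0}^{\otimes D}$. In Algorithm 1 the density is $1-e_b$. In the other experiment it is
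$$\frac1D\sum_{i=1}^D\psi(w_i),\qquad\text{where }\psi=\frac{p_{b,1}}{p_{b,0}}\text{ on unexposed addresses and }\psi=0\text{ elsewhere}.$$
Under $p_{b,0}$, the function $\psi$ has mean $1-e_b$ and lies in $[0,9]$, so its variance is at most 9. The two lists are therefore within distance $3/(2\sqrt D)$. Over all items this adds up to at most $1/(3N)$. Together with the probability of a bad $\varphi$, the total is at most $1/N$. □

*Proof of Theorem 1.* Consider all samplers that solve the $K$-relaxation with error $\gamma+1/N$. Their vectors $(\Pr[b\in R])_b$ form a convex set $\mathcal V$, because samplers can be mixed.

For any distribution $\mu$ on $U$, apply Lemma 4 with $\lambda$ equal to the average of $\mu$ and the uniform distribution. This gives $x\in\mathcal V$ with $\langle\mu,x\rangle\le32\,sN^\delta/K$. By the minimax theorem, some point in the closure of $\mathcal V$ has every coordinate at most $32\,sN^\delta/K$. A nearby point of $\mathcal V$ proves the theorem. □

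### 3.3 From samplers to composable sketches

*Proof of Theorem 2.* Keep a constant number of items with the smallest values under an independent random hash function [8]. This composable sketch detects the empty set. For nonempty $S$, with probability at least $0.995$, it yields a power of two $m$ with $|S|\le m\le8|S|$.

For every power of two $m\le8N$, let $R_m$ come from Theorem 1 with $K=\lfloor\epsilon m/8\rfloor$. If this value is 0, take $R_m=U$ and answer exactly. When $|S|\le m$, we have $\mathbb E|S\cap R_m|\le528\,sN^\delta/\epsilon$. Store $S\cap R_m$ if its size is at most 200 times this bound, and store an overflow flag otherwise. This is also composable.

To answer, use the sampler for the estimated $m$. If the estimate is correct, then $K\le\epsilon|S|$, and by Markov's inequality overflow has probability at most $0.005$. □

### 3.4 Interaction with contacts

**Lemma 6.** *Take an $r$-round coordinator protocol of cost $s$ for $N^5$ contacts, and let $\eta\in[0,1/2]^U$. Let $P$ contain each item $b$ independently with probability $\eta_b$. There is an $r$-round query algorithm such that, for every $S$:*

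1. *its output is distributed exactly as the protocol's output on a random input whose union contains $S$ and is contained in $S\cup P$;*
2. $\sum_b\eta_b\Pr[b\text{ is queried}]=O(s)$.

We may assume $s\le N$, since otherwise we can query every item. Put $g=N^4$ and $\Lambda=N^2$.

**The random input for $S$.** Partition the contacts uniformly at random into groups $G_b$ of size $g$, one for each item. Every contact receives an independent *$\frac13$-sample* of $P$, which keeps each element with probability $1/3$. For each $b\in S$, one uniformly random member of $G_b$, called the *holder*, also receives $b$.

Let $\Xi$ consist of the seed, $P$ and the partition. Let $\Pi_S$ be the law of the full transcript given $\Xi$.

**Lemma 7.** *Given $\Xi$, there is an $r$-round query algorithm that, on every $S$, samples from $\Pi_S$ and queries each $b$ with probability $d_{TV}(\Pi_{S\cup\{b\}},\Pi_{S\setminus\{b\}})$.*

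*Proof.* Let $x_b$ indicate whether $b\in S$. For a partial transcript $\pi$, let $Q_b^x(\pi)$ be the probability that group $G_b$ gives the replies in $\pi$ to the requests in $\pi$ when $x_b=x$. The groups are independent. So a transcript consistent with the device's rules has probability $\prod_bQ_b^{x_b}(\pi)$. Put $m_b=\min(Q_b^0,Q_b^1)$.

In each round, compute the device's requests and generate the replies $y$ of each group independently, as follows.

- If $b$ has not been queried, choose $y$ with probability $m_b(\pi y)/m_b(\pi)$. These probabilities sum to at most 1. With the remaining probability, query $b$.
- If $b$ is queried now or was queried earlier, choose $y$ with probability proportional to $Q_b^{x_b}(\pi y)-m_b(\pi y)$.

All queries of a round form one batch. We claim that the probability of transcript $\pi$ together with queried set $A$ is
$$\prod_{b\notin A}m_b(\pi)\prod_{b\in A}\bigl(Q_b^{x_b}(\pi)-m_b(\pi)\bigr).$$
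This holds initially. In one round, the weight that enters the second case for item $b$ is
$$\bigl(Q_b^{x_b}(\pi)-m_b(\pi)\bigr)+\Bigl(m_b(\pi)-\sum_ym_b(\pi y)\Bigr)=\sum_y\bigl(Q_b^{x_b}(\pi y)-m_b(\pi y)\bigr).$$
This is the normalizing constant of that case, so the claim follows by induction.

Summing over $A$ gives $\Pi_S$. The probability that $b$ is never queried is $\sum_\pi\min(\Pi_{S\cup\{b\}}(\pi),\Pi_{S\setminus\{b\}}(\pi))$, as required. □

It remains to bound these distances. For a conversation $\tau$ with contact $i$, let $p_i(\tau)$ be the probability that $i$ gives the replies in $\tau$ to the requests in $\tau$ when it holds a $\frac13$-sample $Y$ of $P$. Let $p_i^b(\tau)$ be the same probability when it holds $Y\cup\{b\}$.

Say that $i$ *signals* $b$ if $p_i^b(\tau)>\Lambda p_i(\tau)$ for some prefix $\tau$ of its conversation. This event depends only on the seed, $P$ and that conversation.

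Fix $S$. Take the random input for $S$ and give $b$ to one extra contact, chosen uniformly among those that are not holders. Let $\alpha_b$ be the probability that this contact signals $b$.

**Lemma 8.** $\sum_b\eta_b\alpha_b\le12s+30$.

*Proof.* We use the Hellinger distance, defined by $h^2(\mu,\nu)=\frac12\sum(\sqrt\mu-\sqrt\nu)^2$, and two facts from [3].

- If a uniform bit selects a sample from $\mu$ or from $\nu$, the mutual information between the bit and the sample is at least $h^2(\mu,\nu)$.
- The transcript laws $Z_{xy}$ of a private-coin two-party protocol on input bits $x,y$ satisfy $h(Z_{00},Z_{11})=h(Z_{01},Z_{10})$.

Fix the seed, the holders and the extra contact $i$. Their joint law does not depend on $b$. Alice holds $P$ and simulates the device and all other contacts, using private coins. Bob holds a set $Y$ and plays contact $i$. After the conversation, Alice appends a flag saying whether $i$ signaled any item. The resulting transcript $Z$ has entropy at most $s+2$.

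First let $Y$ be a $\frac13$-sample of $P$. Given $P$ and Alice's coins, the prefixes at which $i$ first signals $b$ have total $p_i^b$-probability at most 1. Their total $p_i$-probability is thus at most $1/\Lambda$. So the flag is raised with probability at most $N/\Lambda=1/N$.

Generate the membership bits $(P_b,Y_b)$ through independent variables $E_b$ that select one of three cases:

- with probability $2\eta_b/3$, the bit $P_b$ is uniform and $Y_b=0$;
- with probability $2\eta_b/3$, we have $P_b=1$ and $Y_b$ is uniform;
- otherwise both bits are 0.

Given $E_{-b}$, the other coordinates of $P$ are independent of those of $Y$, so they act as private coins. Let $Z_{xy}$ be the law of $Z$ given $E_{-b}$ when $(P_b,Y_b)$ is set to $(x,y)$. The pairs $(P_b,Y_b)$ are independent given $E$, and therefore
$$s+2\ge\sum_bI(Z;P_b,Y_b\mid E)\ge\sum_b\frac{2\eta_b}3\,\mathbb E\bigl[h^2(Z_{00},Z_{10})+h^2(Z_{10},Z_{11})\bigr]\ge\sum_b\frac{\eta_b}3\,\mathbb E\,h^2(Z_{01},Z_{10}).$$
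The last step uses the triangle inequality and the second fact.

Let $q_{xy}$ be the probability of the flag under $Z_{xy}$. Since $(\sqrt{q_{01}}-\sqrt{q_{10}})^2\le2h^2(Z_{01},Z_{10})$, we have $q_{01}\le2q_{10}+4h^2(Z_{01},Z_{10})$. The bound of $1/N$ on the flag gives $\eta_b\mathbb Eq_{10}\le3/(2N)$ and $\eta_b\mathbb Eq_{11}\le3/N$.

When Bob also receives $b$, the flag has probability at most $\mathbb Eq_{01}+\mathbb Eq_{11}$. Hence $\sum_b\eta_b\alpha_b\le12(s+2)+6$. □

The next lemma says that, in a large group, an item has almost no effect except through a signal.

**Lemma 9.** $\mathbb E_\Xi\,d_{TV}(\Pi_{S\cup\{b\}},\Pi_{S\setminus\{b\}})\le2\alpha_b+5\sqrt s/N$.

*Proof.* Fix $\Xi$ and take expectations under $\Pi^0=\Pi_{S\setminus\{b\}}$. For distinct $i,j\in G_b$, let $\Pi^i$ and $\Pi^{ij}$ be the transcript laws when $b$ is additionally given to $i$, or to both $i$ and $j$. Reveal the replies one at a time, and pad the process to a fixed length. The next speaker and its request are determined by the past $\mathcal F_{t-1}$.

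Let $\tau$ be the conversation of $i\in G_b$ after step $t$. Set $\ell_{i,t}=p_i^b(\tau)/p_i(\tau)$ if $i$ has not yet signaled $b$, and $\ell_{i,t}=0$ otherwise. Then $0\le\ell_{i,t}\le\Lambda$. Moreover, $\ell_{i,t}$ is the density, with respect to $\Pi^0$, of $\Pi^i$ restricted to the event that $i$ has not signaled $b$ by step $t$. Put
$$d_{i,t}=\ell_{i,t-1}-\mathbb E[\ell_{i,t}\mid\mathcal F_{t-1}].$$
This equals $\ell_{i,t-1}$ times the conditional probability that $i$, holding $b$, signals $b$ at step $t$. So $d_{i,t}\ge0$, and for $j\ne i$,
$$\mathbb E\sum_td_{i,t}=\Pi^i(i\text{ signals }b),\qquad\mathbb E\sum_t\ell_{j,t-1}d_{i,t}\le\Pi^{ij}(i\text{ signals }b).\tag{1}$$

Define
$$L_t=\frac1g\sum_{i\in G_b}\ell_{i,t},\qquad A_t=\frac1g\sum_{i\in G_b}\sum_{t'\le t}d_{i,t'},\qquad F_t=L_t-1+A_t .$$
Write $L,A,F$ for the final values. The process $F_t$ is a martingale that starts at 0. At each step only the speaker's $\ell_{i,t}$ changes. A contact replies at most $s$ times, and after any given one of its replies $\mathbb E\ell^2\le\Lambda\,\mathbb E\ell\le\Lambda$. Thus
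$$\mathbb EF^2\le s\Lambda/g=s/N^2 .$$

Since $\Pi_{S\cup\{b\}}=\frac1g\sum_i\Pi^i\ge L\,\Pi^0$ pointwise, the distance we want is at most $\mathbb E(1-L)_+$.

*Case $b\notin S$.* Here we use $(1-L)_+\le A+|F|$. By the symmetry of the random partition, a uniform member of $G_b$ is a uniform non-holder. So by (1), $\mathbb EA$ averages over $\Xi$ to $\alpha_b$. Also $\mathbb E|F|\le\sqrt s/N$.

*Case $b\in S$.* Jensen's inequality gives $\mathbb E[L_t^2\mid\mathcal F_{t-1}]\ge L_{t-1}^2-2L_{t-1}(A_t-A_{t-1})$. Summing over $t$ and using (1),
$$1-\mathbb EL^2\le\frac2{g^2}\sum_{i,j}\mathbb E\sum_t\ell_{j,t-1}d_{i,t}\le\frac2{g^2}\sum_{i\ne j}\Pi^{ij}(i\text{ signals }b)+\frac{2\Lambda}g .$$
View $j$ as the holder and $i$ as the extra contact. By the same symmetry, the right side averages over $\Xi$ to at most $2\alpha_b+2/N^2$. Finally, $0\le L\le1+|F|$ gives
$$(1-L)_+\le(1-L^2)_+\le1-L^2+2|F|+F^2 .$$
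The error terms total at most $2/N^2+2\sqrt s/N+s/N^2\le5\sqrt s/N$. □

*Proof of Lemma 6.* Draw $\Xi$, sample a transcript by Lemma 7, and output the device's answer. By Lemmas 8 and 9, the weighted query cost is at most $24s+60+3\sqrt s$. □

*Proof of Theorem 3.* Let $\mu$ be a distribution on $U$, and let $U_0=\{b:\mu_b>2/K\}$, so that $|U_0|<K/2$. Set $\eta_b=K\mu_b/12$ outside $U_0$ and $\eta_b=0$ on $U_0$. Run the algorithm of Lemma 6 on $S\cup U_0$, answering queries in $U_0$ without reading $S$.

Since $\mathbb E|P|\le K/12$, a Chernoff bound gives $\Pr[|P|\ge K/2]\le2^{-K/2}$. The algorithm therefore solves the $K$-relaxation with the stated error, and $\sum_b\mu_b\Pr[b\text{ is queried}]=O(s/K)$.

Taking $\mu$ uniform proves the first claim. If $r=1$, the algorithm is a sampler, and the minimax argument from Theorem 1 proves the second. □

### 3.5 From streaming to on-device algorithms

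A streaming algorithm *handles repeats* if, on every stream of length at most $N^6$, it answers for the set of distinct items in the stream. Suppose it makes $p$ passes and its entire state has $s$ bits. The device can send the state to each contact in turn, and the contact feeds in its items and returns the state. This is a coordinator protocol of cost $O(ps)$. By Theorem 3, the $K$-relaxation can be solved with $O(psN/K)$ expected queries.

Symmetry lets us make these queries non-adaptive. Let $U=[\nu]^a$ for a fixed arity $a$; the case $a=2$ covers graphs. A problem is *invariant* if permuting $[\nu]$ does not change the acceptable answers.

**Theorem 10.** *Suppose an invariant problem has a randomized $p$-pass streaming algorithm that handles repeats, with $s$ bits of memory and error $\gamma$. Let $\epsilon\in(0,1]$ and $K=\lfloor\epsilon N\rfloor\ge1$. Then its $K$-relaxation has an on-device algorithm, for every $d$ and any number of users, with messages of $O((ps/\epsilon)^a)$ bits and error $\gamma+2^{-K/2}+0.01$.*

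*Proof.* By Markov's inequality, we can stop the query algorithm after $q=O(ps/\epsilon)$ queries and add at most $0.01$ to the error. The relaxed problem is invariant, so we may run the algorithm on a uniformly random relabeling of $S$.

As in [15], generate the relabeling lazily. Draw a random ordering of $[\nu]$, and map the $i$th new element that the algorithm mentions to the $i$th element of this ordering. All queries then lie in $R=V_0^a$, where $V_0$ consists of the first $\min(\nu,aq)$ elements. The indicator vector of $S\cap R$ is a composable sketch of at most $(aq)^a$ bits. □

### 3.6 Hardness results for recommendation functions

Suppose users like products from a collection of size $m$. Let $C_i$ be the number of distinct users within distance 2 of $u$ who like product $i$. The *$\kappa$-power recommendation function* returns product $i$ with probability proportional to $C_i^\kappa$. For $\kappa=0$ and $\kappa=1$, polylogarithmic messages suffice [10].

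**Theorem 11.** *Fix $\kappa>1$ and $\delta\in(0,1]$. There is a $C'$ such that the following holds. If an on-device algorithm samples the $\kappa$-power recommendation function within total variation distance $0.1$ on all inputs with at most $m^{C'}$ users, then its messages have $\Omega(m^{1-1/\kappa-\delta})$ bits.*

*Proof.* Let $w=\lceil c_0m^{1/\kappa}\rceil$ for a large constant $c_0$, and let $U=[m]\times[w]$. For large $m$ we have $N=mw\le m^2$.

Represent item $(i,l)$ by a leaf user who likes only product $i$. Represent a set $S_v^P$ by public edges from $v$ to the corresponding leaves. No other user likes anything. In the inputs of Lemma 4, the leaves within distance 2 of $u$ are then exactly the visible set. So we can apply that lemma, with $\lambda$ uniform, $K=m$ and parameter $\delta/2$.

Take $S=\{i^*\}\times[w]$. The number of spurious draws in any one product is binomial with mean 1, so its $\kappa$th moment is $O(1)$. The other products thus have expected total weight $O(m)$, while $i^*$ has weight at least $c_0^\kappa m$. For large $c_0$, the recommendation function returns $i^*$ with probability at least $0.9$. The sampler therefore returns $i^*$ with probability at least $0.8-1/N$.

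Now let $i^*$ be uniform. If $R$ contains no item of product $i^*$, the sampler sees the empty set. Its success probability is hence at most $(\mathbb E|R|+1)/m$, so $\mathbb E|R|\ge m/2$ for large $m$. Lemma 4 gives $\mathbb E|R|\le16\,sN^{1+\delta/2}/m\le16\,swm^\delta$. The bound on $s$ follows. □

## 4 RELATED WORK

**Public-private computation.** Chierichetti et al. [7] introduced public-private graphs in a centralized setting. Epasto et al. [10] defined the on-device model and gave algorithms for individual problems. They state a separation from the centralized model, and their other lower bounds concern devices that cannot communicate. Esfandiari et al. [11] construct composable sketches for monotone importance sampling. We know of no earlier result that simulates arbitrary on-device algorithms by a restricted class.

**Normal forms and lifting.** Li, Nguyen and Woodruff [18] reduce turnstile streaming algorithms to linear sketches. Our theorems play a similar role for repeated items, with samples as the normal form. Feldman et al. [12] convert deterministic streaming algorithms for symmetric total functions into distributed ones. Lifting theorems [6, 16] simulate two-party protocols by decision trees after each input bit is encoded by a special gadget. Here the encoding is plain set union, and we pay with more parties and some spurious items. Simulating query algorithms by protocols on overlapping data, which is the easy direction, appears in [13]. Streaming analogues of the question in Theorem 11 are studied as cascaded moments [9, 17].

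**Techniques used in this work.** The system of strings and blocks in Section 3.2 adapts the matching contractors of Assadi et al. [2]. Spreading the information budget over blocks follows the approach of Goel, Kapralov and Khanna [14]. Lemma 5(ii) is a conditioning argument of the kind used in [4, 20].

In Section 3.4, the shared pool resembles a hard distribution of Woodruff and Zhang [22], and isolating one random contact is the symmetrization method of Phillips, Verbin and Zhang [21]. Lemma 7 applies the coupling of interactive systems due to Maurer, Pietrzak and Renner [19] to all items at once. Lemma 8 is a small-success bound for set disjointness (compare [5]), proved by the method of [3]. The new step in both simulations is to use many uninformative contacts to turn an average information bound into an algorithm that reads few items.

## 5 CONCLUSIONS

For problems on the visible set that tolerate spurious items, designing an on-device algorithm amounts to choosing a correlated sample, up to the losses in Theorem 2. Lower bounds for samplers therefore apply to the model, even though its server sees all public data.

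Three questions remain. We do not know whether the factor $N^\delta$ is necessary with polynomially many users. Our samplers need not be computationally efficient. Finally, the theorems say little about problems such as connectivity or clustering without outliers, where a few extra items can change the answer completely.

## REFERENCES

[1] S. Aaronson and A. Ambainis. 2015. Forrelation: A problem that optimally separates quantum from classical computing. In *STOC*.

[2] S. Assadi, A. Bernstein, Z. Langley, L. C. Lau, and R. Wang. 2024. Streaming and communication complexity of load-balancing via matching contractors. arXiv:2410.16094.

[3] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. 2004. An information statistics approach to data stream and communication complexity. *J. Comput. System Sci.* 68, 4.

[4] B. Barak, P. Raghavendra, and D. Steurer. 2011. Rounding semidefinite programming hierarchies via global correlation. In *FOCS*.

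[5] M. Braverman and A. Moitra. 2013. An information complexity approach to extended formulations. In *STOC*.

[6] A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir, and T. Pitassi. 2019. Query-to-communication lifting using low-discrepancy gadgets. arXiv:1904.13056.

[7] F. Chierichetti, A. Epasto, R. Kumar, S. Lattanzi, and V. Mirrokni. 2015. Efficient algorithms for public-private social networks. In *KDD*.

[8] E. Cohen. 1997. Size-estimation framework with applications to transitive closure and reachability. *J. Comput. System Sci.* 55, 3.

[9] G. Cormode and S. Muthukrishnan. 2005. Space efficient mining of multigraph streams. In *PODS*.

[10] A. Epasto, H. Esfandiari, and V. Mirrokni. 2019. On-device algorithms for public-private data with absolute privacy. In *WWW*.

[11] H. Esfandiari, P. Kacham, V. Mirrokni, D. P. Woodruff, and P. Zhong. 2024. Optimal communication for classic functions in the coordinator model and beyond. arXiv:2403.20307.

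[12] J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein, and Z. Svitkina. 2010. On distributing symmetric streaming computations. *ACM Trans. Algorithms* 6, 4.

[13] O. Fischer, S. Gershtein, and R. Oshman. 2017. On the multiparty communication complexity of testing triangle-freeness. In *PODC*.

[14] A. Goel, M. Kapralov, and S. Khanna. 2012. On the communication and streaming complexity of maximum bipartite matching. In *SODA*.

[15] O. Goldreich and L. Trevisan. 2003. Three theorems regarding testing graph properties. *Random Structures & Algorithms* 23, 1.

[16] M. Göös, T. Pitassi, and T. Watson. 2017. Query-to-communication lifting for BPP. In *FOCS*.

[17] T. S. Jayram and D. P. Woodruff. 2009. The data stream space complexity of cascaded norms. In *FOCS*.

[18] Y. Li, H. L. Nguyen, and D. P. Woodruff. 2014. Turnstile streaming algorithms might as well be linear sketches. In *STOC*.

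[19] U. Maurer, K. Pietrzak, and R. Renner. 2007. Indistinguishability amplification. In *CRYPTO*.

[20] A. Montanari. 2008. Estimating random variables from random sparse observations. *European Trans. Telecommunications* 19, 4.

[21] J. M. Phillips, E. Verbin, and Q. Zhang. 2012. Lower bounds for number-in-hand multiparty communication complexity, made easy. In *SODA*.

[22] D. P. Woodruff and Q. Zhang. 2014. An optimal lower bound for distinct elements in the message passing model. In *SODA*.
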